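\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\saw}{\operatorname{saw}}

\begin{document}

\title{Plane wave least squares for three-dimensional Helmholtz equations in smooth nontrapping media: the mesh exponent $2/3$ on uniform cubic meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plane wave discretizations of the Helmholtz equation need a constant wave number on each element, so a smoothly varying medium has to be frozen elementwise. Standard perturbation theory justifies this only when $\kappa h$ is small, where $\kappa$ is the reference wave number and $h$ is the mesh size. We consider the impedance problem on a cube, with a smooth coefficient that is constant near the boundary and satisfies the nontrapping stability bound. The coefficient is frozen at the element centres of a uniform cubic mesh with $h\ge1/\kappa$. For every $\varepsilon>0$ we prove that the resulting error is $O(\kappa^{1+\varepsilon}h^{3/2})$ once this quantity is small. For incident wave data and in exact arithmetic, the plane wave least-squares method attains the same $L^2$ accuracy with $O((\kappa^{1+\varepsilon}h)^2)$ prescribed directions per element. It therefore converges with $O(\kappa^{8/3+\varepsilon})$ unknowns, on elements almost $\kappa^{1/3}$ wavelengths wide. The exponents cannot be improved in this class of media. We give a medium for which an error of order $\kappa h^{3/2}$ occurs, and for which convergence fails, whatever the number of plane waves, when $h\ge C(\kappa^{-1}\log\kappa)^{2/3}$.
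\end{abstract}

\maketitle

\section{Introduction}

Plane wave methods approximate a solution of the Helmholtz equation by functions that solve the equation exactly on every element \cite{HMP16}. Their attraction at high frequency is that an element may be many wavelengths wide, while the number of basis functions grows with its surface area and not with its volume. The plane wave least-squares (PWLS) method of Monk and Wang \cite{MW99}, and its weighted form due to Hu and Yuan \cite{HY14}, also lead to Hermitian positive definite systems. Peng, Shu, Wang and Zhong \cite{PSWZ} constructed adaptive BDDC preconditioners for these systems in three dimensions. Their formulation allows a different constant wave number on each element, and they name variable wave numbers as a next goal.

This raises a question that comes before the choice of a solver. A medium with wave number $\kappa\sqrt{n(x)}$ fits this formulation only after $n$ has been replaced by an elementwise constant function $n_h$. How large may the elements be before the solution changes? Graham, Pembery and Spence \cite[Theorem 2.6 and Lemma 2.7]{GPS21} proved that, for nontrapping problems, changing $n$ to $\tilde n$ causes a relative error $O(\kappa\|n-\tilde n\|_{L^\infty})$, and that this is sharp for general perturbations. For $\tilde n=n_h$ the bound is $O(\kappa h)$. It asks for elements smaller than a wavelength, and so for at least of the order of $\kappa^3$ unknowns, which removes the advantage of plane waves. Even the uniform stability of the frozen problem is unclear on coarser meshes, since $n_h$ does not in general satisfy the monotonicity conditions of \cite{GPS19}. Freezing is classical for Sturm--Liouville problems \cite{Pruess}, but we know of no better wave-number-explicit bound in several dimensions.

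Work on variable media has instead changed the basis. Imbert-G\'erard and Despr\'es introduced generalized plane waves \cite{IGD14}; see also \cite{IGM17} and the quasi-Trefftz spaces of \cite{Kapita}. Fang et al.\ \cite{Fang} and Hu and Wang \cite{HW21} used information from geometric optics. Chaumont-Frelet, Dolean and Ingremeau \cite{CDI} showed that $O(\kappa^{d-1/2+\varepsilon})$ Gaussian coherent states suffice for plane wave scattering in $d$ dimensions. That count is smaller than the one obtained below, but it belongs to a different, mesh-free method.

In this paper we keep the ordinary plane waves and determine the mesh exponent that they need. We work on a cube with an impedance condition and a uniform cubic mesh with $\kappa h\ge1$. The coefficient $n$ is smooth and constant near the boundary, and $n_h$ is given by midpoint values or element averages. When the smooth problem satisfies the nontrapping bound, the results are as follows.
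\begin{itemize}
\item If $\kappa^{1+\varepsilon}h^{3/2}$ is small, the frozen problem also satisfies the nontrapping bound, and the error caused by freezing is $O(\kappa^{1+\varepsilon}h^{3/2})$ (Theorem \ref{thm:frozen}).
\item For incident wave data, the PWLS method with the weights and directions of \cite{PSWZ} has the same $L^2$ error with $O((\kappa^{1+\varepsilon}h)^2)$ plane waves per element (Theorem \ref{thm:pwls}). Hence $O(\kappa^{8/3+\varepsilon})$ unknowns suffice, and the number of unknowns per cubic wavelength tends to zero.
\item For a particular medium, an error of order $\kappa h^{3/2}$ occurs when $C/\kappa\le h\le\kappa^{-2/3-\varepsilon}$. When $h\ge C(\kappa^{-1}\log\kappa)^{2/3}$, this medium has a solution for which no elementwise solution of the frozen equation has both a small error and small jumps (Theorem \ref{thm:lower}).
\end{itemize}
Up to a factor $\kappa^{\varepsilon}$, the admissible mesh size is thus the Airy length $\kappa^{-2/3}$, and not the wavelength.

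The idea behind the gain is simple. To leading order, $n-n_h$ is a sum of three sawtooth functions, and the one oscillating in $x_j$ has amplitude $h\,\partial_jn$. It scatters a wave only when the $j$-th component of the wave vector satisfies a Bragg condition. But $\partial_jn$ is also the rate at which this component changes along a ray. Wherever the sawtooth is strong, the ray therefore crosses the resonance quickly, as in a Landau--Zener transition \cite{Zener}. This yields a factor $h^{1/2}$, with no assumption on caustics or on the position of the rays relative to the mesh.

Section 2 describes the problem and its discretization. Section 3 treats the frozen medium, and Section 4 gives the error estimate for the PWLS method. The lower bounds are proved in Section 5, and Section 6 concludes.

\section{Problem formulation}

\subsection{Model problem}

Let $\Omega=(0,1)^3$, with outer normal $\nu$. Let $n\in C^\infty(\R^3)$ be positive, with $\operatorname{supp}(n-1)$ a compact subset of $\Omega$. We put
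\[
\hbar=1/\kappa,\qquad A=-\kappa^{-1}(\Delta+\kappa^2n),\qquad \Omega^+=(-\hbar,1+\hbar)^3,
\]
and use the scaled norms $\|v\|_{s,D}^2=\sum_{|\gamma|\le s}\|(\hbar\partial)^\gamma v\|_{L^2(D)}^2$. The domain is omitted when it is clear, and $\|\cdot\|$ is the $L^2$ norm. For $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$, the problem
\begin{equation}\label{model}
Au=f\ \text{ in }\Omega,\qquad(\partial_\nu+i\kappa)u=g\ \text{ on }\partial\Omega
\end{equation}
has a unique solution $u\in H^1(\Omega)$. Let $Tf$ be the solution for $g=0$, and set
\[
M_\kappa=\max\Big\{1,\ \sup_{\|f\|=1}\|Tf\|_{1,\Omega}\Big\}.
\]
By the \emph{nontrapping bound} we mean $M_\kappa=O(1)$. On any cube it holds if, for the centre $x_0$ of the cube,
\begin{equation}\label{morawetz}
\inf_x\big(2n+(x-x_0)\cdot\nabla n\big)>0;
\end{equation}
see \cite[condition (1.8) and Appendix A]{GPS19}. Our upper bounds are explicit in $M_\kappa$ and do not otherwise assume nontrapping.

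\begin{lemma}\label{lem:cube}
Let $v\in H^1(\Omega)$, $\Delta v\in L^2(\Omega)$ and $(\partial_\nu+i\kappa)v=0$. The following hold with $C$ independent of $\kappa\ge4$.
\begin{enumerate}
\item[(i)] $\|v\|_{2,\Omega}\le C(\|\hbar^2\Delta v\|+\|v\|)$.
\item[(ii)] If $\Delta v+\kappa^2v=0$ within distance $2\hbar$ of $\partial\Omega$, then $v$ has an extension in $H^2(\Omega^+)$ which solves this equation in $\Omega^+\setminus\Omega$ and satisfies $\|v\|_{0,\Omega^+}\le C\|v\|_{0,\Omega}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The real part of Green's identity gives $\|\hbar\nabla v\|^2\le\|\hbar^2\Delta v\|\|v\|$. The function $v\exp(i\kappa\sum_j(x_j^2-x_j))$ has zero Neumann data, so its cosine series bounds its second derivatives by its Laplacian.

(ii) At the face $x_1=0$, suppressing $x_2$ and $x_3$, define
\[
v(-t)=v(t)-2i\kappa\int_0^te^{-i\kappa(t-\tau)}v(\tau)\,d\tau,\qquad0<t<\hbar .
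\]
This map is uniformly bounded in $L^2$. Since $v'(0)=i\kappa v(0)$, the values and first derivatives match at $0$, and two integrations by parts show that the map commutes with $\partial_1^2$. It also commutes with $\partial_2$ and $\partial_3$. Hence it preserves the equation, and the boundary condition on the adjacent faces. Apply it to the three pairs of faces in turn.
\end{proof}

\subsection{The frozen medium and the least-squares functional}

Let $\Th$ be the uniform partition of $\Omega$ into cubes $K$ with side $h$ and centres $x_K$. We choose real constants $n_K$ such that
\begin{equation}\label{freeze}
|n_K-n(x_K)|\le C_0h^2,\qquad n_K=1\ \text{ if }n\equiv1\text{ on }K .
\end{equation}
Midpoint values and element averages are both admissible. Let $n_h=n_K$ on $K$ and $n_h=1$ outside $\Omega$, and put
\[
\kappa_K=\kappa\sqrt{n_K},\qquad W=\kappa(n-n_h),\qquad A_h=A+W=-\kappa^{-1}(\Delta+\kappa^2n_h).
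\]
The \emph{frozen problem} is \eqref{model} with $A_h$ in place of $A$. Its solution is denoted by $u_h$.

Throughout the paper,
\begin{equation}\label{range}
0<\varepsilon\le1,\qquad\kappa\ge\kappa_0,\qquad1/\kappa\le h\le h_0,
\end{equation}
where $\kappa_0$ is large and $h_0$ is small. These two numbers, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $n$, $C_0$ and $\varepsilon$. They do not depend on $\kappa$, $h$, the data or the number of plane waves.

Let $V(\Th)$ be the space of functions $v$ such that $v|_K\in H^2(K)$ and $\Delta v+\kappa_K^2v=0$ on every $K$. Writing $[\cdot]$ for the jump across an interior face $S$, define
\begin{align*}
J(v)&=\sum_S\big(\alpha_S\|[v]\|^2_{L^2(S)}+\beta_S\|[\partial_\nu v]\|^2_{L^2(S)}\big),\\
a(v,v)&=J(v)+\theta\|(\partial_\nu+i\kappa)v\|^2_{L^2(\partial\Omega)} .
\end{align*}
The weights in \cite{PSWZ} are $\alpha_S=h^{-1}+\kappa_S$, $\beta_S=\alpha_S/\kappa_S^2$ and $\theta=(h^{-1}+\kappa)/\kappa^2$, where $\kappa_S$ is the mean of the two adjacent wave numbers. We use only that $\alpha_S\asymp\kappa$ and $\beta_S\asymp\theta\asymp1/\kappa$. Since $\kappa h\ge1$, the trace inequality reads $\|v\|^2_{L^2(\partial K)}\lesssim\kappa\|v\|_{1,K}^2$, and so
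\begin{equation}\label{trace}
a(v,v)\lesssim\kappa^2\sum_K\|v\|_{2,K}^2 .
\end{equation}

The next lemma is the identity behind the duality argument of \cite{MW99}.

\begin{lemma}\label{lem:green}
If $v\in V(\Th)$, $\Phi\in H^2(\Omega)$ and $(\partial_\nu+i\kappa)\Phi=0$, then
\[
\Big|\int_\Omega v\,A_h\Phi\Big|\lesssim a(v,v)^{1/2}\|\Phi\|_{2,\Omega}.
\]
If $\Phi$ has compact support in $\Omega$, then $a(v,v)$ can be replaced by $J(v)$.
\end{lemma}

\begin{proof}
The integral equals $\hbar\sum_K\int_{\partial K}(\Phi\,\partial_\nu v-v\,\partial_\nu\Phi)$. On an interior face the integrands add up to $\Phi[\partial_\nu v]-[v]\partial_\nu\Phi$. On $\partial\Omega$ the integrand is $\Phi(\partial_\nu+i\kappa)v$. Apply the Cauchy--Schwarz inequality, and the trace inequality to $\Phi$ and $\hbar\nabla\Phi$.
\end{proof}

\subsection{The plane wave space}

Let $q\ge1$, $m_2=q+1$ and $2q+1\le m_1\le2q+3$. As in \cite{PSWZ}, the $p=m_1m_2$ directions $d_1,\dots,d_p$ are the values of
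\[
d(\vartheta,\varphi)=(\cos\vartheta\cos\varphi,\ \cos\vartheta\sin\varphi,\ \sin\vartheta)
\]
at $\vartheta=2\pi r/m_1$, $0\le r<m_1$, and $\varphi=\pi j/m_2$, $0\le j<m_2$. Let $V_p(\Th)\subset V(\Th)$ be spanned on each $K$ by the functions $e^{i\kappa_Kd_l\cdot x}$. For $f=0$, the PWLS solution $u_{h,p}$ is the minimizer over $V_p(\Th)$ of
\begin{equation}\label{pwls}
J(v)+\theta\|(\partial_\nu+i\kappa)v-g\|^2_{L^2(\partial\Omega)} .
\end{equation}

\section{Estimates for the frozen medium}

In Sections 3.1 and 3.2, $A$ is the self-adjoint operator on $L^2(\R^3)$ with domain $H^2(\R^3)$. Put $U(t)=e^{-itA}$ and $\langle A\rangle=(1+A^2)^{1/2}$. Let $X$ be $H^1(\R^3)$ with the norm
\[
\|u\|_X=\|\langle A\rangle^{1/2}u\| .
\]
Norms of this kind go back to Bourgain \cite{Bourgain}; for a stationary use see \cite{HT13}. For $\lambda\ge1$ let $X_\lambda$ be the spectral subspace of $A$ for $[-\lambda,\lambda]$. Since $\|\hbar\nabla u\|^2=\hbar(Au,u)+(nu,u)$, we have
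\begin{equation}\label{H1}
\|u\|_1\lesssim\|u\|_X,\qquad\text{and}\qquad\|u\|_1\lesssim\|u\|\ \text{ for }u\in X_\kappa .
\end{equation}
On $L^2$ the norm of $W$ is in general of order $\kappa h$. We shall show that its norm from $X$ to the dual space $X'$ is much smaller.

\subsection{The time spent at a resonance}

Write $F=\partial_1n$ and $D=-i\hbar\partial_1$. The rays are the trajectories of the flow $\Psi_t$ given by $\dot x=2\xi$, $\dot\xi=\nabla n(x)$. For $0<\rho\le1$ and $\xi_*\in\R$, set
\[
m(x)=(F(x)^2+\rho^2)^{1/2},\qquad\omega(z)=\frac{\rho^2}{(z-\xi_*)^2+\rho^2},\qquad\sigma(x,\xi)=m(x)\,\omega(\xi_1).
\]

\begin{lemma}\label{lem:ray}
Uniformly on $\R^6$ and in $\xi_*$, we have $\int_0^1\sigma\circ\Psi_t\,dt\lesssim\rho^{1-\varepsilon}$.
\end{lemma}

\begin{proof}
Since $m\le|F|+\rho$ and $F(x(t))=\dot\xi_1(t)$, it suffices to bound $\int_0^1|\dot\xi_1|\,\omega(\xi_1)\,dt$. Fix an integer $k\ge1/\varepsilon$. We first show that
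\begin{equation}\label{osc}
\int_0^1|\eta'|\,\omega(\eta)\,dt\lesssim\rho^{1-1/k}\qquad\text{if }|\eta^{(k+1)}|\lesssim1 .
\end{equation}
Divide $[0,1]$ into at most $2\rho^{-1/k}$ intervals of length at most $\rho^{1/k}$. On each of them the Taylor polynomial $P$ of degree $k$ satisfies $|\eta-P|+|\eta'-P'|\lesssim\rho$. Hence $|\eta'|\omega(\eta)\lesssim|P'|\omega(P)+\rho$. The polynomial has at most $k$ intervals of monotonicity, and each contributes at most $\int_\R\omega=\pi\rho$. This proves \eqref{osc}.

Let $L=|\xi(0)|$. If $L\le1+2\|\nabla n\|_\infty$, apply \eqref{osc} to $\eta=\xi_1$. Otherwise the velocity in the direction of $\xi(0)$ is at least $L$ on $[0,1]$. The times at which $x(t)\in\Omega$ then lie in an interval $[t_0,t_0+2/L]$. In the variable $\tau=L(t-t_0)/2\in[0,1]$, all derivatives of $x$ and $\xi_1$ are bounded uniformly in $L$. The integral is invariant under this change of variable, so \eqref{osc} applies again.
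\end{proof}

We now pass from rays to waves. The result is a smoothing estimate in the sense of Kato \cite{Kato}.

\begin{lemma}\label{lem:smooth}
Let $\hbar^{1/2}\le\rho\le1$, $\xi_*\in\R$ and $R=(D-\xi_*\pm i\rho)^{-1}$. Then
\[
\big\|\rho|F|^{1/2}Ru\big\|\lesssim\kappa^\varepsilon\min\{1,\rho\lambda\}^{1/2}\|u\|,\qquad u\in X_\lambda,\ \lambda\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\Op$ be the Weyl quantization with parameter $\hbar$. Since $\rho\ge\hbar^{1/2}$, the Calder\'on--Vaillancourt theorem \cite[Theorem 4.23]{Zworski} gives
\begin{equation}\label{CV}
\|\Op(r)\|\lesssim N\qquad\text{if }|\partial^\gamma r|\le C_\gamma N\rho^{-|\gamma|}\text{ for all }\gamma .
\end{equation}
We have $|\partial^\gamma\sigma|\le C_\gamma\rho^{-|\gamma|}\sigma$. For $|t|\le1$, all derivatives of $\Psi_t$ of positive order are bounded on $\R^6$. Thus $\sigma_t=\sigma\circ\Psi_t$ satisfies $|\partial^\gamma\sigma_t|\le C_\gamma\rho^{-|\gamma|}\sigma_t$. By Lemma \ref{lem:ray} and \eqref{CV},
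\begin{equation}\label{avg}
\Big\|\int_0^1\Op(\sigma_t)\,dt\Big\|\lesssim\rho^{1-\varepsilon}.
\end{equation}

Next we follow the usual proof of Egorov's theorem, keeping track of $\rho$. The identities
\begin{align*}
i[-\hbar\Delta,\Op(r)]&=\Op(2\xi\cdot\partial_xr),\\
[e^{i\eta\cdot x},\Op(r)]&=\Op\big(e^{i\eta\cdot x}\{r(x,\xi-\hbar\eta/2)-r(x,\xi+\hbar\eta/2)\}\big)
\end{align*}
are exact. Write $n-1$ as the Fourier integral of a Schwartz function, and expand the central difference to third order. This gives
\[
i[A,\Op(\sigma_t)]=\Op(\partial_t\sigma_t+r_t),\qquad|\partial^\gamma r_t|\le C_\gamma\hbar^2\rho^{-3-|\gamma|}\le C_\gamma\rho^{1-|\gamma|}.
\]
Differentiating $U(\tau-t)\Op(\sigma_\tau)U(t-\tau)$ in $\tau$ and using \eqref{CV}, we obtain
\begin{equation}\label{egorov}
\|U(-t)\Op(\sigma)U(t)-\Op(\sigma_t)\|\lesssim\rho,\qquad0\le t\le1 .
\end{equation}

Let $B=\rho\,m^{1/2}R$. The operators $\rho R$ and $\omega(D)=\rho^2R^*R$ are convolutions in $x_1$, with kernels bounded by $\kappa\rho e^{-\kappa\rho|x_1|}$. The kernel of $\Op(\sigma)$ is that of $\omega(D)$ multiplied by $m$ at the midpoint. Since $m$ is uniformly Lipschitz, Young's inequality shows that both $B^*B$ and $\Op(\sigma)$ differ from $m\,\omega(D)$ by $O(\hbar/\rho)=O(\rho)$. With \eqref{avg} and \eqref{egorov}, this yields
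\[
\int_0^1\|BU(t)v\|^2dt\lesssim\rho^{1-\varepsilon}\|v\|^2 .
\]

Suppose that $v$ has spectrum in $[j,j+1)$. Then $v=\int_0^1e^{ijt}U(t)v'\,dt$ for some $v'$ with $\|v'\|\le2\|v\|$, because $|\int_0^1e^{-itz}dt|\ge1/2$ for $0\le z\le1$. Hence $\|Bv\|^2\lesssim\rho^{1-\varepsilon}\|v\|^2$. Every $u\in X_\lambda$ is an orthogonal sum of $O(\lambda)$ such functions, so $\|Bu\|^2\lesssim\lambda\rho^{1-\varepsilon}\|u\|^2$. Finally, $\|B\|\lesssim1$, $|F|\le m$ and $\rho^{-1}\le\kappa$.
\end{proof}

\subsection{The sawtooth perturbation}

The following lemma is the main step. It is essential that the amplitude $F=\partial_1n$ and the oscillation refer to the same coordinate.

\begin{lemma}\label{lem:mode}
Let $G\in\R$, $|G|\ge1$ and $\Gamma=\min\{|G|,\kappa\}$. Then
\[
|(Fe^{iGx_1}u,w)|\lesssim\kappa^\varepsilon\,\Gamma^{-1/2}\|u\|_X\|w\|_X .
\]
\end{lemma}

\begin{proof}
Put $E=e^{iGx_1}$. We claim that
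\begin{equation}\label{block}
|(FEu,w)|\lesssim\kappa^{2\varepsilon}(\lambda\mu/\Gamma)^{1/2}\qquad\text{for }u\in X_\lambda,\ w\in X_\mu,\ \|u\|=\|w\|=1 .
\end{equation}
Replacing $G$ by $-G$ exchanges the roles of $u$ and $w$, so let $\lambda\le\mu$. If $\mu\ge\Gamma$, the claim is trivial. Otherwise set
\[
\rho=\max\{\Gamma^{-1/2},\mu/\Gamma\}\in[\hbar^{1/2},1],
\]
and define
\[
Z=D+\tfrac12\hbar G,\qquad R_\pm=(Z\pm i\rho)^{-1},\qquad R'_\pm=(D-\tfrac12\hbar G\pm i\rho)^{-1}.
\]
Direct computation, using $[D,n]=-i\hbar F$, gives
\[
ER_\pm=R'_\pm E,\qquad[A,E]=2GEZ,\qquad[A,R_\pm]=iR_\pm FR_\pm .
\]
Let $P=(R_++R_-)/2$, so that $ZP=1-\rho^2R_-R_+$, and let $Q=(2G)^{-1}FEP$. Expanding $[A,Q]$, we find
\begin{equation}\label{identity}
FE=[A,Q]+\rho^2FER_-R_+-\frac{i}{4G}\sum_\pm FER_\pm FR_\pm-\frac1{2G}[A,F]EP .
\end{equation}

Write $s_\lambda=\kappa^\varepsilon\min\{1,\rho\lambda\}^{1/2}$, and note that $s_\lambda,s_\mu\ge\rho^{1/2}$. We have $\|[F,R'_\pm]\|\lesssim\hbar\rho^{-2}\le1$. Lemma \ref{lem:smooth} therefore gives
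\[
\||F|^{1/2}R_\pm u\|\lesssim s_\lambda/\rho,\qquad\||F|^{1/2}R'_\pm w\|+\|R'_\pm Fw\|\lesssim s_\mu/\rho .
\]
Since $|G|\rho^2\ge1$, the last three terms of \eqref{identity} satisfy
\begin{align*}
\rho^2|(FER_-R_+u,w)|&\le\rho^2|(FER_+u,R'_+w)|+C\rho\lesssim s_\lambda s_\mu,\\
|G|^{-1}|(FER_\pm FR_\pm u,w)|&=|G|^{-1}|(EFR_\pm u,R'_\mp Fw)|\lesssim s_\lambda s_\mu,\\
|G|^{-1}|([A,F]EPu,w)|&\lesssim(|G|\rho)^{-1}\|w\|_1\lesssim\rho\le s_\lambda s_\mu .
\end{align*}
In the last line we used $[A,F]=-\hbar(2\nabla F\cdot\nabla+\Delta F)$ and \eqref{H1}. By the choice of $\rho$,
\[
s_\lambda s_\mu\le\kappa^{2\varepsilon}(\lambda\mu)^{1/2}\min\{\rho,(\rho/\mu)^{1/2}\}\le\kappa^{2\varepsilon}(\lambda\mu/\Gamma)^{1/2}.
\]
For the first term of \eqref{identity} we have
\begin{align*}
|([A,Q]u,w)|&\le\mu\|Qu\|+\lambda\|Q^*w\|\\
&\lesssim\frac{\mu s_\lambda+\lambda s_\mu}{\Gamma\rho}\lesssim\kappa^\varepsilon(\lambda\mu)^{1/2}\frac{(\mu/\rho)^{1/2}}{\Gamma}.
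\end{align*}
Since $\mu/\rho\le\Gamma$, this proves \eqref{block}.

Now split a general $u\in X$ into orthogonal dyadic spectral pieces $u_\lambda\in X_\lambda$, for $\lambda=1,2,4,\dots$ up to $2\kappa$, and a remainder with spectrum in $|z|>\kappa$. The remainder has $L^2$ norm at most $\kappa^{-1/2}\|u\|_X$, and
\[
\sum_\lambda\lambda^{1/2}\|u_\lambda\|\lesssim(\log\kappa)^{1/2}\|u\|_X .
\]
Do the same for $w$, and sum \eqref{block} with $\varepsilon/3$ in place of $\varepsilon$.
\end{proof}

Let $\saw(t)=t-\lfloor t\rfloor-\frac12$. Taylor's formula and \eqref{freeze} give
\begin{equation}\label{sawtooth}
n-n_h=\sum_{j=1}^3N_j+O(h^2),\qquad N_j(x)=h\,\partial_jn(x)\saw(x_j/h).
\end{equation}

\begin{lemma}\label{lem:W}
For $u,w\in X$, we have $|(Wu,w)|\lesssim\kappa^{1+\varepsilon}h^{3/2}\|u\|_X\|w\|_X$.
\end{lemma}

\begin{proof}
The remainder in \eqref{sawtooth} contributes $O(\kappa h^2)$. By symmetry it remains to treat $N_1$. Let $\|u\|_X=\|w\|_X=1$ and write $\saw(t)=-\sum_{l\ne0}e^{2\pi ilt}/(2\pi il)$. By Lemma \ref{lem:mode}, with $G=2\pi l/h$ and $\varepsilon/2$, the terms with $|l|\le\kappa$ contribute to $(F\saw(x_1/h)u,w)$ at most
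\[
C\kappa^{\varepsilon/2}\sum_{1\le l\le\kappa}l^{-1}\big((h/l)^{1/2}+\kappa^{-1/2}\big)\lesssim\kappa^\varepsilon h^{1/2}.
\]
The rest of the series is the $x_1$-derivative of a function bounded by $Ch/\kappa$. By an integration by parts and \eqref{H1}, it contributes $O(h)$. Multiplying by $\kappa h$ completes the proof.
\end{proof}

\subsection{Stability and accuracy of the frozen problem}

We can now prove the first main result.

\begin{theorem}\label{thm:frozen}
Let $n$ be smooth and positive, with $n-1$ compactly supported in $\Omega$, and assume \eqref{freeze} and \eqref{range}. There is $c_\varepsilon>0$ such that, if
\begin{equation}\label{delta}
\delta:=M_\kappa\,\kappa^{1+\varepsilon}h^{3/2}\le c_\varepsilon,
\end{equation}
then the frozen problem is uniquely solvable, and
\begin{equation}\label{frozenerr}
\|u-u_h\|_{2,\Omega}\lesssim\delta\,\big(\|u\|_{0,\Omega}+\|f\|_{0,\Omega}\big)
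\end{equation}
for all $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. If $g=0$, then also $\|u_h\|_{2,\Omega}\lesssim M_\kappa\|f\|_{0,\Omega}$.
\end{theorem}

\begin{proof}
Fix a real $\chi\in C_c^\infty(\Omega)$ which equals $1$ on $\operatorname{supp}W$ for all $h\le h_0$. From $A\chi Tf=\chi f+[A,\chi]Tf$ we get $\|\langle A\rangle\chi T\|\lesssim M_\kappa$. The operators $T$ and $\langle A\rangle$ are symmetric for the bilinear pairing $\int vw$. Transposition therefore gives $\|T\chi\langle A\rangle\|\lesssim M_\kappa$. By interpolation between these two bounds,
\begin{equation}\label{resolvent}
\|\chi T\chi\|_{X'\to X}+\|T\chi\|_{X'\to L^2(\Omega)}\lesssim M_\kappa .
\end{equation}

Any solution of the frozen problem satisfies $u_h=u-T\chi W\chi u_h$. By Lemma \ref{lem:W} and \eqref{resolvent}, the operator $\chi T\chi W$ has norm at most $C\delta\le1/2$ on $X$, provided $c_\varepsilon$ is small. Hence $\|\chi u_h\|_X\le2\|\chi u\|_X$. Moreover,
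\[
\|\chi u\|_X\le\|\chi u\|+\|A\chi u\|\lesssim\|u\|+\|f\|
\]
by the Caccioppoli inequality. It follows that
\begin{equation}\label{Xerr}
\|\chi(u-u_h)\|_X+\|u-u_h\|_{0,\Omega}\lesssim\delta(\|u\|+\|f\|).
\end{equation}
For zero data this gives uniqueness, and existence follows from the Fredholm alternative.

The difference $e=u-u_h$ has zero impedance data and satisfies $Ae=Wu_h$. So $\|\hbar^2\Delta e\|\lesssim\|e\|+h\|u_h\|$. Since $h\le\delta$, Lemma \ref{lem:cube}(i) gives \eqref{frozenerr}. If $g=0$, then \eqref{Xerr} gives $\|u_h\|\lesssim M_\kappa\|f\|$, and the last assertion follows from the same lemma.
\end{proof}

\section{Theoretical estimates for the PWLS method}

The function $u_h$ has limited smoothness, and the elements are many wavelengths wide. We must show that roughly $(\kappa h)^2$ plane waves per element still approximate it well. In this section we assume \eqref{delta} and
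\begin{equation}\label{data}
\Delta u+\kappa^2nu=0\ \text{ in }\Omega^+,\qquad u\in L^2(\Omega^+),\qquad g=(\partial_\nu+i\kappa)u|_{\partial\Omega}.
\end{equation}

\begin{remark}\label{rem:incident}
Condition \eqref{data} covers incident wave data. Let $g=(\partial_\nu+i\kappa)u^{\rm inc}$, where $u^{\rm inc}\in L^2(\Omega^+)$ solves $\Delta u^{\rm inc}+\kappa^2u^{\rm inc}=0$; a plane wave is an example. Lemma \ref{lem:cube}(ii), applied to $u-u^{\rm inc}$, extends the solution to $\Omega^+$ with $\|u\|_{0,\Omega^+}\lesssim\|u\|_{0,\Omega}+\|u^{\rm inc}\|_{0,\Omega^+}$.
\end{remark}

We first show that $u_h$ is elementwise smooth up to $O(h^2)$.

\begin{lemma}\label{lem:split}
Fix an integer $s\ge2$, and let $\|u\|_{0,\Omega^+}=1$. Then $u_h=v+r$ in $\Omega$, where
\[
\sum_K\|v\|_{s,K}^2\lesssim1,\qquad\|r\|_{2,\Omega}\lesssim h^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cube}(ii) to $u_h-u$. This extends $u_h$ to a solution of $A_hu_h=0$ in $\Omega^+$ with $\|u_h\|_{0,\Omega^+}\lesssim1$. Take a cutoff $\chi_1$ which equals $1$ on $\Omega$, is supported in $(-\hbar/2,1+\hbar/2)^3$, and has all $(\hbar\partial)^\gamma\chi_1$ bounded. With $N=n-n_h$, the function $z=\chi_1u_h$ satisfies
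\[
(1-\hbar^2\Delta)z=(1+n)z+z_b-Nz\ \text{ in }\R^3,\qquad z_b=[-\hbar^2\Delta,\chi_1]u_h .
\]
Near $\operatorname{supp}z_b$ the equation for $u_h$ has constant coefficients. Interior estimates at scale $\hbar$ therefore give $\|z_b\|_s\lesssim1$.

Put $\mathcal G=(1-\hbar^2\Delta)^{-1}$, $\mathcal K=\mathcal G(1+n)$ and $\mathcal P=\sum_{l=0}^{s-1}\mathcal K^l\mathcal G$. These operators gain two derivatives, uniformly in the scaled norms. Iterating the equation $s$ times gives
\[
z=z_0-\mathcal PNz,\qquad z_0=\mathcal K^sz+\mathcal Pz_b,\qquad\|z_0\|_s\lesssim1 .
\]
Substituting this formula into itself, we get $z=v+r$ with
\[
v=z_0-\sum_j\mathcal PN_jz_0,\qquad r=\mathcal P\Big(\sum_jN_j-N\Big)z_0+\mathcal PN\mathcal PNz .
\]
By \eqref{sawtooth}, $\|r\|_2\lesssim h^2$.

It remains to bound $v$. Let $\mathcal H_j$ be the broken $H^s$ space on the slabs $lh<x_j<(l+1)h$, $l\in\mathbb Z$, with the scaled norm. The function $N_jz_0$ is bounded in $\mathcal H_j$, and multiplication by $1+n$ is bounded on $\mathcal H_j$. So is $\mathcal G$. Indeed, if $w\in\mathcal H_j$, its derivatives parallel to the slabs lie in $L^2(\R^3)$ and commute with $\mathcal G$. This controls the derivatives of $y=\mathcal Gw$ of order at most one in $x_j$. The others follow by induction on each slab from
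\[
\hbar^2\partial_j^2y=y-w-\sum_{l\ne j}\hbar^2\partial_l^2y .
\]
Thus $\mathcal PN_jz_0$ is bounded in $\mathcal H_j$. Every element lies in a single slab, and the lemma follows.
\end{proof}

For the local approximation we pass through evanescent plane waves. Their value for Trefftz approximation was shown in \cite{PHM23}; for the classical theory of real plane waves see \cite{MHP11}. Here they occur only in the proof.

\begin{lemma}\label{lem:directions}
Let $k>0$ and $\zeta\in\C^3$ with $\zeta\cdot\zeta=k^2$. There are $w_l\in\C$ such that
\[
\Big|e^{i\zeta\cdot x}-\sum_{l=1}^pw_le^{ikd_l\cdot x}\Big|\le\Big(\frac{C|\zeta||x|}{q}\Big)^q\qquad\text{for }x\in\C^3,\ 2e|\zeta||x|\le q,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree at most $q$ in three variables. Then $P(d(\vartheta,\varphi))$ is a trigonometric polynomial of degree at most $q$ in each angle. Such a function of one angle is bounded by $2q+1$ times its maximum over any equispaced grid with at least $2q+1$ points. Apply this first in $\vartheta$. Since $d(\vartheta,\varphi+\pi)=d(\pi-\vartheta,\varphi)$, we then control $P$ at $2m_2$ equispaced values of $\varphi$, and can apply it in $\varphi$. Hence
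\[
\sup_{\mathbb S^2}|P|\le(2q+1)^2\max_l|P(d_l)| .
\]

On the complex quadric $d\cdot d=1$, $P$ is the sum of two homogeneous polynomials of degrees $q$ and $q-1$. On $\mathbb S^2$ these are its even and odd parts, so both are bounded there by $\sup_{\mathbb S^2}|P|$. Take $d=\zeta/k$, so that $|d|\ge1$. Choose orthonormal coordinates $z_1,z_2$ in a real plane containing $\operatorname{Re}d$ and $\operatorname{Im}d$. On this plane a homogeneous polynomial of degree $j$ has the form $\sum_lc_l(z_1+iz_2)^l(z_1-iz_2)^{j-l}$, where each $|c_l|$ is at most its maximum on the unit circle. Since $|z_1\pm iz_2|\le\sqrt2|d|$ at $d$, we obtain
\[
|P(d)|\le(C|d|)^q\max_l|P(d_l)| .
\]
By the Hahn--Banach theorem there are $w_l$ with $\sum_l|w_l|\le(C|d|)^q$ and $P(d)=\sum_lw_lP(d_l)$ for all such $P$.

With these weights, the Taylor terms of degree at most $q$ cancel in the difference to be estimated. The Taylor remainder of $e^z$ is at most $(e|z|/q)^q$ when $2e|z|\le q$. So the difference is at most $(e|\zeta||x|/q)^q+(C|d|)^q(ek|x|/q)^q$.
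\end{proof}

\begin{lemma}\label{lem:local}
Let $q\ge\kappa^{1+\varepsilon}h$ and $s=2+\lceil6/\varepsilon\rceil$. Suppose that $y=v+r$ solves $\Delta y+\kappa_K^2y=0$ in $K$, with $v\in H^s(K)$ and $r\in H^2(K)$. Then some linear combination $y_p$ of the functions $e^{i\kappa_Kd_l\cdot x}$ satisfies
\[
\|y-y_p\|_{2,K}\lesssim\mathcal E:=\|r\|_{2,K}+\kappa^{-2}\|v\|_{s,K}.
\]
\end{lemma}

\begin{proof}
Place the origin at $x_K$ and write $k=\kappa_K$. Since $\kappa h\ge1$, higher order reflection and a cutoff extend $v$ and $r$ to $\R^3$, with comparable scaled norms and with supports within distance $O(\hbar)$ of $K$. Extend $y$ as their sum, and put $w=-\hbar^2(\Delta+k^2)y=w_v+w_r$. Then
\[
w=0\text{ on }K,\qquad\|w_v\|_{s-2}\lesssim\|v\|_{s,K},\qquad\|w_r\|\lesssim\|r\|_{2,K}.
\]
In particular $\|w\|\lesssim\kappa^2\mathcal E$.

We first show that $w$ is small close to $K$. Tile $K$ by cubes $Q$ of side $t\asymp\kappa^{-1-\varepsilon/3}$, and let $3Q$ be the concentric cube of side $3t$. The Bramble--Hilbert lemma and the equivalence of norms on polynomials give
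\[
\|w_v\|_{0,3Q}\lesssim\|w_v\|_{0,Q}+(\kappa t)^{s-2}\|w_v\|_{s-2,3Q}.
\]
Here $w_v=-w_r$ on $Q$, and $(\kappa t)^{s-2}\lesssim\kappa^{-2}$. Let $\tau(x)$ be the distance to $K$ in the maximum norm. Summing over $Q$ gives $\|w\|_{0,\{\tau\le t\}}\lesssim\mathcal E$. With $\Lambda=\kappa^{1+2\varepsilon/3}\ge2k$, it follows that
\begin{equation}\label{weighted}
\|e^{-\Lambda\tau/4}w\|\lesssim\mathcal E+e^{-\Lambda t/4}\kappa^2\mathcal E\lesssim\mathcal E .
\end{equation}

Since $y$ has compact support, it is the convolution of $\kappa^2w$ with $e^{ik|x|}/(4\pi|x|)$. Split $w$ into six pieces, according to which of the numbers $\pm x_j$ is largest. Consider the piece $w^+$ on which $x_3$ is largest, so that $\tau=x_3-h/2\ge0$ on its support. Write $x'=(x_1,x_2)$, and let $\hat w^+$ be the Fourier transform in $x'$. For $x_3<h/2$, the contribution of $w^+$ to $y$ is given by Weyl's formula
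\begin{align*}
y^+(x)&=\frac{i\kappa^2}{8\pi^2}\int_{\R^2}e^{i\xi\cdot x'+i\lambda(h/2-x_3)}\,\frac{c(\xi)}{\lambda}\,d\xi,\\
c(\xi)&=\int_0^\infty e^{i\lambda\tau}\hat w^+(\xi,h/2+\tau)\,d\tau,
\end{align*}
where $\lambda=(k^2-|\xi|^2)^{1/2}$ is nonnegative or positive imaginary.

For $|\xi|>\Lambda$ the number $\lambda$ is imaginary and $|\lambda|\ge|\xi|/2$. Hence
\[
|c(\xi)|^2\le|\lambda|^{-1}\int_0^\infty e^{-\Lambda\tau/2}|\hat w^+|^2d\tau .
\]
By Plancherel's theorem and \eqref{weighted}, this part of $y^+$ has squared $\|\cdot\|_2$ norm on the half-space at most
\[
C\int_{|\xi|>\Lambda}|\xi|^4|\lambda|^{-3}|c(\xi)|^2d\xi\lesssim\|e^{-\Lambda\tau/4}w\|^2\lesssim\mathcal E^2 .
\]

The part $|\xi|\le\Lambda$ is a superposition of functions $e^{i\zeta\cdot x}$ with $\zeta\cdot\zeta=k^2$ and $|\zeta|\le2\Lambda$. The total mass of its coefficients is at most $C\kappa^2\Lambda\|w\|_{L^1}\lesssim\kappa^6\mathcal E$. Apply Lemma \ref{lem:directions} on the complex ball $|x|\le2h$, and then Cauchy's estimates. In the norm $\|\cdot\|_{2,K}$, each $e^{i\zeta\cdot x}$ lies within
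\[
C(C\Lambda h/q)^q\le C(C\kappa^{-\varepsilon/3})^q\lesssim\kappa^{-6}
\]
of the plane wave space, because $q\ge\kappa^\varepsilon$. The superposition therefore lies within $C\mathcal E$ of that space. The other five pieces are treated in the same way.
\end{proof}

Combining these lemmas with Theorem \ref{thm:frozen}, we obtain the second main result.

\begin{theorem}\label{thm:pwls}
Under the assumptions of Theorem \ref{thm:frozen}, including \eqref{delta}, let $u$ and $g$ satisfy \eqref{data}, and let $q\ge\kappa^{1+\varepsilon}h$. Then the PWLS solution is unique and
\[
\|u-u_{h,p}\|_{0,\Omega}+J(u_{h,p})^{1/2}\lesssim M_\kappa\,\kappa^{1+\varepsilon}h^{3/2}\,\|u\|_{0,\Omega^+}.
\]
Moreover, $\|u_h-u_{h,p}\|_{0,\Omega}\lesssim M_\kappa\,\kappa h^2\|u\|_{0,\Omega^+}$.
\end{theorem}

\begin{proof}
For $e\in V(\Th)$, let $\Phi$ solve $A_h\Phi=\bar e$ with zero impedance data. Lemma \ref{lem:green} and Theorem \ref{thm:frozen} give $\|e\|\lesssim M_\kappa\,a(e,e)^{1/2}$. In particular $a$ is positive definite, and the minimizer is unique.

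Let $\|u\|_{0,\Omega^+}=1$. Since $u_h\in H^2(\Omega)$ has no jumps, the functional \eqref{pwls} equals $a(v-u_h,v-u_h)$. By Lemmas \ref{lem:split} and \ref{lem:local}, and since $\kappa^{-2}\le h^2$, some $v\in V_p(\Th)$ satisfies $\sum_K\|u_h-v\|_{2,K}^2\lesssim h^4$. For $e=u_h-u_{h,p}$, minimality and \eqref{trace} give
\[
J(u_{h,p})\le a(e,e)\lesssim\kappa^2h^4 .
\]
Hence $\|e\|\lesssim M_\kappa\kappa h^2$. Adding \eqref{frozenerr} completes the proof.
\end{proof}

\begin{corollary}\label{cor:count}
Let $n$ satisfy the nontrapping bound, let $u$ satisfy \eqref{data}, and choose $h\asymp\kappa^{-2/3-\varepsilon}$ and $q=\lceil\kappa^{1+\varepsilon}h\rceil$. Then
\[
\dim V_p(\Th)\lesssim\kappa^{8/3+3\varepsilon},\qquad\|u-u_{h,p}\|_{0,\Omega}\lesssim\kappa^{-\varepsilon/2}\|u\|_{0,\Omega^+}.
\]
\end{corollary}

\begin{proof}
Here $\delta\asymp\kappa^{-\varepsilon/2}$, and the dimension is at most $ph^{-3}\lesssim\kappa^{2+2\varepsilon}/h$.
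\end{proof}

\begin{remark}
The space $V_p(\Th)$ does not depend on the incident wave and uses no ray tracing. The linear system is of the type for which the BDDC preconditioners of \cite{PSWZ} were designed. Theorem \ref{thm:pwls} concerns its exact solution; it does not address the conditioning of the plane wave basis.
\end{remark}

\section{Sharpness of the estimates}

Let $x_0$ be the centre of $\Omega$, let $B_r$ be the ball of radius $r$ about $x_0$, and write $t=x_1-\frac12$. In this section
\begin{equation}\label{example}
n(x)=1+b\,t\,\chi_0(x),\qquad\chi_0\in C_c^\infty(\Omega),\quad\chi_0=1\text{ on }B_{0.4}.
\end{equation}
We fix $b>0$ so small that $n\ge1/2$ and $2n+(x-x_0)\cdot\nabla n\ge1$. By \eqref{morawetz}, the nontrapping bound holds on $\Omega$ and on $\Omega^*=(-1,2)^3$.

Explicit solutions are available in $B_{0.4}$. We first extend them by a standard propagation argument.

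\begin{lemma}\label{lem:extend}
Let $Au_0=0$ in $B_{0.4}$ and $\|u_0\|_{0,B_{0.4}}\lesssim1$. Then there is a solution of $Au=0$ in $\Omega^*$ with $\|u\|_{0,\Omega^*}\lesssim1$ and $\|u-u_0\|_{0,B_{1/4}}\lesssim\hbar$.
\end{lemma}

\begin{proof}
Take $\chi_1\in C_c^\infty(B_{0.35})$ equal to $1$ on $B_{0.3}$, and put $f=A\chi_1u_0=[A,\chi_1]u_0$. Interior estimates give $\|f\|_2+\|Af\|\lesssim1$. Let
\[
\Sigma=\{(x,\xi):0.3\le|x-x_0|\le0.35,\ |\xi|^2=n(x)\}.
\]
Along a ray that starts near $\Sigma$,
\[
\frac{d^2}{d\tau^2}|x-x_0|^2=8(|\xi|^2-n)+4\big(2n+(x-x_0)\cdot\nabla n\big)\ge2 .
\]
Choose $\sigma_\pm\in C_c^\infty(\R^6)$, supported close to $\Sigma\cap\{\pm(x-x_0)\cdot\xi\ge0\}$, with $\sigma_++\sigma_-=1$ near $\Sigma$. Rays from $\operatorname{supp}\sigma_\pm$ then avoid $B_{0.27}$ for $\pm\tau\ge0$. For some fixed $\tau_0$, they lie outside $B_4$ when $\pm\tau\ge\tau_0$.

Put $f_\pm=\Op(\sigma_\pm)f$. Over $\operatorname{supp}f$, the symbol $|\xi|^2-n$ of $\hbar A$ is elliptic away from $\Sigma$. Hence $\|f-f_+-f_-\|\lesssim\hbar$. Egorov's theorem \cite[Theorem 11.1]{Zworski} states that $U(\tau)\Op(\sigma_\pm)U(-\tau)=\Op(\sigma_\pm\circ\Psi_{-\tau})+O(\hbar)$ for bounded $\tau$. So, for bounded $\tau$, the function $U(\tau)f_\pm$ is $O(\hbar)$ in $L^2(B_{1/4})$ if $\pm\tau\ge0$, and in $L^2(\Omega^*)$ if $\pm\tau\ge\tau_0$.

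Take $\chi_2\in C_c^\infty(\R)$ equal to $1$ on $[-\tau_0,\tau_0]$, and define
\[
u_1=\chi_1u_0-i\int_0^\infty\chi_2U(\tau)f_+\,d\tau+i\int_{-\infty}^0\chi_2U(\tau)f_-\,d\tau .
\]
Then $\|u_1\|\lesssim1$ and $\|u_1-u_0\|_{0,B_{1/4}}\lesssim\hbar$. Since $AU=i\partial_\tau U$,
\[
Au_1=f-f_+-f_--\int_0^\infty\chi_2'U(\tau)f_+\,d\tau+\int_{-\infty}^0\chi_2'U(\tau)f_-\,d\tau,
\]
which is $O(\hbar)$ in $L^2(\Omega^*)$. Subtract from $u_1$ the solution on $\Omega^*$ with this right-hand side and zero impedance data. That solution is $O(\hbar)$ by the nontrapping bound.
\end{proof}

Let $k=\kappa\sqrt b$. For $|y|\le2h$, set
\begin{equation}\label{airy}
\psi_y(t)=k^{1/6}\operatorname{Ai}\big(-k^{2/3}(t-y)\big),\quad\eta=\kappa\sqrt{1+by},\quad u_0=\psi_y(t)e^{i\eta x_2}.
\end{equation}
Then $Au_0=0$ in $B_{0.4}$. We use the standard Airy estimates \cite[Chapter 11]{Olver}. They give $|\psi_y|\lesssim|t-y|^{-1/4}$ and $|\psi_y'|\lesssim\kappa$ for $|t|\le1$. Both functions are exponentially small for $t-y\le-c$. For $c\le t-y\le1$,
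\begin{equation}\label{asymp}
\Big(\frac{\psi_y'}{k\sqrt{t-y}},\ \psi_y\Big)=\frac{(\cos\vartheta_*,\sin\vartheta_*)}{\sqrt\pi\,(t-y)^{1/4}}+O(\hbar),\qquad\vartheta_*(t,y)=\tfrac23k(t-y)^{3/2}+\tfrac\pi4 .
\end{equation}

The next lemma provides a test function that separates a smooth solution from all frozen ones.

\begin{lemma}\label{lem:test}
There is $C_1$ with the following property. If $\kappa h^{3/2}\ge C_1\log\kappa$, then there are $u_0$ as in Lemma \ref{lem:extend} and $\Phi\in H^2(\Omega)$, supported in $B_{1/4}$, such that
\begin{equation}\label{test}
\|\Phi\|_2+\|A_h\Phi\|\lesssim1,\qquad\Big|\int u_0\,A_h\Phi\Big|\gtrsim1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: $\kappa h^2\le c_1$, where $c_1$ is a small constant.} Two admissible choices in \eqref{freeze} give operators $A_h$ that differ by $O(\kappa h^2)$. The constants in \eqref{test} will not depend on $c_1$, so we may assume $n_K=n(x_K)$. Then $n_h=1+bt_h$ on $B_{1/4}$, where $t_h$ is the midpoint of the mesh interval containing $t$. We continue this mesh to the whole line.

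Fix a midpoint $y_0$ with $|y_0|\le h$, the node $t_0=y_0+h/2$, and a node $L\in[1/9,1/8]$. For $y\in[y_0,t_0]$, let
\[
\phi''+k^2(t_h-y)\phi=0,\qquad\phi(-1)=0,\quad\phi'(-1)=1 .
\]
With $k_0=k\sqrt L$, introduce Pr\"ufer variables by $(\phi'/k_0,\phi)=R(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is continuous and vanishes at $t=-1$. The identity $(\phi'\partial_y\phi-\phi\,\partial_y\phi')'=-k^2\phi^2$ gives
\begin{equation}\label{prufer}
\partial_y\vartheta(L,y)=-\frac{k^2}{k_0R(L,y)^2}\int_{-1}^L\phi^2\,dt .
\end{equation}

We estimate $\vartheta(L,y)$. On $(-1,t_0]$ both $\phi$ and $\phi'$ are positive, so $0<\vartheta<\pi/2$. On each later mesh interval, replace $k_0$ by the local wave number $k\sqrt{t_h-y}$. The radius is then constant on the interval, and the angle grows at exactly this rate. Multiplying the scaling constant by $\mu>0$ changes the angle by at most $\min\{\pi/2,|\log\mu|\}$, and the logarithm of the radius by at most $|\log\mu|$. The local wave numbers increase with $t$ and lie in $[k\sqrt{h/2},k]$. So all these changes add up to $O(\log\kappa)$, and
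\begin{gather*}
\Theta(y):=\vartheta(L,y)-\vartheta_*(L,y)=kS(y)+O(\log\kappa),\\
S(y)=\int_{t_0}^L\sqrt{t_h-y}\,dt-\tfrac23(L-y)^{3/2}.
\end{gather*}
The midpoint rule underestimates the integral of a convex function, so
\[
S'(y)\ge\sqrt{L-y}-\frac12\int_{t_0}^L\frac{dt}{\sqrt{t-y}}=\sqrt{t_0-y}.
\]
Thus $S(t_0)-S(y_0)\ge\frac23(h/2)^{3/2}$, and $\Theta(t_0)-\Theta(y_0)>2\pi$ if $C_1$ is large.

Choose a level in $\pi/2+\pi\mathbb Z$ strictly between $\Theta(y_0)$ and $\Theta(t_0)$, and let $y$ be the first point at which $\Theta$ reaches it. There $\Theta'(y)\ge0$, which by \eqref{prufer} implies $\int_{-1}^L\phi^2\le R(L,y)^2$. Rescale $\phi$ so that $R(L,y)=1$. The differential equation and interpolation then give $\|\phi\|_{2,(-1,L)}\lesssim1$.

On a short interval $[L-\ell,L]$, the changes of scaling add up to $O(\ell+h)$, and the midpoint rule for the phase has error $O(\kappa h^2)$. Therefore, with a fixed sign,
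\[
(\phi'/k_0,\phi)=\pm(-\sin\vartheta_*,\cos\vartheta_*)+O(\ell+h+\kappa h^2)
\]
on this interval. Fix $\ell$ small, and then take $c_1$ and $h_0$ small. By \eqref{asymp}, the Wronskian $\psi_y\phi'-\psi_y'\phi$ has constant sign and modulus at least $c\kappa$ on $[L-\ell,L]$.

Let $\chi_3$ be a smooth function supported in $[-L,L]$, equal to $1$ on $[-L/2,L-\ell]$ and nonincreasing on $[L-\ell,L]$. Let $\chi_4(x_2,x_3)$ be smooth, with integral $1$ and support in $|x_j-\frac12|\le\frac18$. Take $u_0$ from \eqref{airy}, and put $\Phi=\chi_3(t)\phi(t)\chi_4e^{-i\eta x_2}$. Then
\[
A_h\Phi=-\hbar\big\{(2\chi_3'\phi'+\chi_3''\phi)\chi_4+\chi_3\phi\,(\Delta\chi_4-2i\eta\,\partial_2\chi_4)\big\}e^{-i\eta x_2},
\]
and the first bound in \eqref{test} follows. The derivatives of $\chi_4$ have integral zero. After an integration by parts in $t$,
\[
\int u_0A_h\Phi=-\hbar\int\chi_3'\,(\psi_y\phi'-\psi_y'\phi)\,dt .
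\]
The interval $[-L,-L/2]$ contributes an exponentially small amount, and $[L-\ell,L]$ contributes at least $c$ in modulus. This proves \eqref{test}.

\emph{Case 2: $\kappa h^2>c_1$.} By the Liouville--Green approximation \cite[Chapter 6]{Olver}, the equation $\psi''+\kappa^2(1+bt)\psi=0$ has a complex solution with $|\psi|\asymp1$ and $|\psi'|\lesssim\kappa$ for $|t|\le0.4$. Fix a nonzero, nonnegative $\chi_5\in C_c^\infty(B_{1/4})$, and take
\[
u_0=\psi(t),\qquad\Phi=(\kappa h)^{-1}\chi_5\sin(2\pi x_1/h)\,\overline{\psi(t)} .
\]
Then $\|\Phi\|_2+\|W\Phi\|\lesssim1$ and $\|A\Phi\|\lesssim(\kappa h^2)^{-1}\lesssim1$. Moreover,
\[
\int u_0A_h\Phi=\int\Phi Wu_0=b\int\chi_5|\psi|^2\saw(x_1/h)\sin(2\pi x_1/h)+O(h).
\]
The function $\saw(z)\sin2\pi z$ is nonpositive and has negative mean. So the right-hand side has modulus at least $c$ when $h_0$ is small.
\end{proof}

These lemmas lead to the last main result.

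\begin{theorem}\label{thm:lower}
Let $n$ be given by \eqref{example}, and assume \eqref{freeze} and \eqref{range}. There are $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] If $h\ge C(\kappa^{-1}\log\kappa)^{2/3}$, there is $u\ne0$ satisfying \eqref{data} such that
\[
\|u-v\|_{0,\Omega}+J(v)^{1/2}\ge c\,\|u\|_{0,\Omega^+}\qquad\text{for all }v\in V(\Th).
\]
In particular this holds for $v=u_h$, for which $J(v)=0$, and for every plane wave function, whatever the number and choice of directions.
\item[(ii)] If $C/\kappa\le h\le\kappa^{-2/3-\varepsilon}$, there is $u\ne0$ satisfying \eqref{data} such that
\[
\|u-u_h\|_{0,\Omega}\ge c\,\kappa h^{3/2}\|u\|_{0,\Omega^+}.
\]
The same bound holds for $u-u_{h,p}$ whenever $q\ge\kappa^{1+\varepsilon}h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $u_0$ and $\Phi$ from Lemma \ref{lem:test}, and $u$ from Lemma \ref{lem:extend}. By Lemma \ref{lem:green},
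\[
1\lesssim\Big|\int u_0A_h\Phi\Big|\lesssim\hbar+\|u-v\|_{0,\Omega}+J(v)^{1/2}.
\]
Taking $v=0$ shows that $u\ne0$. Since $\|u\|_{0,\Omega^+}\lesssim1$, the assertion follows.

(ii) For $y\in[0,h]$, take $u_0$ from \eqref{airy} and $u$ from Lemma \ref{lem:extend}. Fix a real $\chi_6\in C_c^\infty(-0.1,0.1)$ with $\chi_6(0)=1$. With $\chi_4$ as above, put $\Phi=\chi_6(t-y)\psi_y(t)\chi_4e^{-i\eta x_2}$. Then $\|\Phi\|+\|A\Phi\|\lesssim1$, and hence $\|\Phi\|_X\lesssim1$.

We use Lemma \ref{lem:W} and \eqref{Xerr} with $\varepsilon/2$ in place of $\varepsilon$. They give
\[
\Big|\int\Phi W(u_h-u)\Big|\lesssim\kappa^{2+\varepsilon}h^3\le\kappa^{-\varepsilon/2}\kappa h^{3/2}.
\]
Replacing $u$ by $u_0$ in $\int\Phi Wu$ costs $O(h)$. By \eqref{sawtooth}, therefore,
\begin{equation}\label{born}
\int(u-u_h)A\Phi=\int\Phi Wu_h=\kappa bh\,I(y)+O\big(h+\kappa h^2+\kappa^{-\varepsilon/2}\kappa h^{3/2}\big),
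\end{equation}
where
\[
I(y)=\int\saw\big((t+\tfrac12)/h\big)\,(\chi_6\psi_0^2)(t-y)\,dt .
\]
The function $I$ has period $h$. Its first Fourier coefficient has modulus $(2\pi)^{-1}|\widehat{\chi_6\psi_0^2}(G)|$, where $G=2\pi/h$.

For $\operatorname{Re}z>0$ one has $\int_\R e^{zx}\operatorname{Ai}(x)^2dx=(4\pi z)^{-1/2}e^{z^3/12}$; see \cite{Okounkov}. Letting $\operatorname{Re}z\to0$, we find that the Fourier transform of $\psi_0^2$ is the locally integrable function
\[
\widehat{\psi_0^2}(G)=(4\pi iG)^{-1/2}e^{-iG^3/(12k^2)} .
\]
As $G\to\infty$ and $G/k\to0$, the quotient $\widehat{\psi_0^2}(G-\xi)/\widehat{\psi_0^2}(G)$ tends to $1$ for each $\xi$. It is bounded for $|\xi|\le G/2$, and the range $|\xi|>G/2$ is negligible when integrated against the Schwartz function $\hat\chi_6$. Hence $\widehat{\chi_6\psi_0^2}(G)/\widehat{\psi_0^2}(G)\to\chi_6(0)=1$.

So $|I(y)|\gtrsim h^{1/2}$ for some $y$, provided that $\kappa h\ge C$ and $\kappa_0$ is large. The remainder in \eqref{born} is $o(\kappa h^{3/2})$, which proves the bound for $u-u_h$. Finally, $\|u_h-u_{h,p}\|\lesssim\kappa h^2=o(\kappa h^{3/2})$ by Theorem \ref{thm:pwls}.
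\end{proof}

\section{Conclusions}

We have studied smooth media that are constant near the boundary and satisfy the nontrapping bound, on uniform cubic meshes with $\kappa h\ge1$. In this setting, freezing the wave number on each element is accurate for $h\le\kappa^{-2/3-\varepsilon}$, with error $O(\kappa^{1+\varepsilon}h^{3/2})$. For incident wave data the ordinary PWLS method inherits this accuracy and needs $O(\kappa^{8/3+\varepsilon})$ unknowns. The example of Section 5 shows that neither the rate $3/2$ nor the mesh exponent $2/3$ can be improved for this class.

We have not determined whether the factor $\kappa^\varepsilon$ can be removed. The proofs also do not cover media that vary up to the boundary, or unstructured meshes. The size of the adaptive BDDC coarse space on these large elements is a natural next question.

\end{document}
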